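# A Sakhanenko-type inequality for quadratic forms and polynomial chaos with fat tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakhanenko's inequality couples the partial sums of independent random variables with Gaussian partial sums, with an error governed by the $q$-th moments of the summands. We prove the corresponding inequality for multilinear polynomials of any degree $d$ in independent centered random vectors with finite moments of order $q>2$. The coupling controls the whole path of partial polynomials. Its constant depends on $d$ and $q$ only, and no condition is placed on the coefficients or the covariances. Any number of polynomials can be coupled at once, if the error is measured in the maximum norm and the contribution of each variable in the Euclidean norm. We deduce maximal Nagaev and Rosenthal inequalities for diagonal-free quadratic forms whose leading term is that of the Gaussian form, and strong approximations for Volterra processes with short or long memory.

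## 1. Introduction

Tail inequalities for fat-tailed variables usually combine a Gaussian term with a polynomial one, as in Nagaev (1979). For quadratic forms, the Gaussian term is described by the inequality of Hanson and Wright (1971); see Rudelson and Vershynin (2013). A polynomial term was obtained by Zhang and Zhang (2025). Let $\varepsilon_1,\dots,\varepsilon_n$ be independent and centered with $\mu_q=\max_i\|\varepsilon_i\|_q<\infty$, and let $A=(a_{ij})$ be symmetric and diagonal-free. They showed that, for $y\gtrsim\mu_2\mu_q|A|_F$,

$$
\mathbb P(|\varepsilon^\top A\varepsilon|\ge y)\lesssim \frac{L_q(A)}{y^q}+\exp\Big(-\frac{y}{C_q\mu_2^2|A|_F}\Big),\tag{1}
$$

where

$$
L_q(A)=\mu_2^q\mu_q^q\sum_i\Big(\sum_ja_{ij}^2\Big)^{q/2}+\mu_q^{2q}\sum_{i,j}|a_{ij}|^q .
$$

They also proved a Rosenthal-type bound, and pointed to autocovariances and Volterra processes as applications. Buterus and Sambale (2023) gave tail bounds for chaos of higher order under Pareto-type tails.

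For linear forms, a single theorem explains inequalities of this shape. Extending the work of Komlós et al. (1976), Sakhanenko (1985) showed that for $q>2$ the $\varepsilon_i$ can be coupled with independent centered Gaussian variables $G_i$ of the same variances so that

$$
\mathbb E\max_{k\le n}\Big|\sum_{i\le k}\varepsilon_i-\sum_{i\le k}G_i\Big|^q\le C_q\sum_i\mathbb E|\varepsilon_i|^q.\tag{2}
$$

Thus the polynomial term is the cost of making the entire path Gaussian. Our goal is to prove (2) for polynomials of every degree, with arbitrary coefficients.

Several lines of work come close to this question. The invariance principles of Rotar' (1979), Mossel et al. (2010), Nourdin et al. (2010) and Kane (2017) compare the law of a polynomial, or of a fixed vector of polynomials, with its Gaussian counterpart. Strong approximations of nonlinear paths are available under additional structure. Dehling et al. (1984) and Cai et al. (2026) treat U-statistics with a fixed kernel, while Berkes et al. (2014) and Li and Wu (2026) treat weakly dependent stationary sequences. For one sum of independent vectors, Cattaneo et al. (2026) obtain couplings in the maximum norm at nearly the rate (2) by matching higher moments, which in general requires a non-Gaussian target. To our knowledge, an analogue of (2) for the path of a general polynomial chaos has not appeared. The increments of such a path can depend on the whole past, and the gradient of the polynomial can be nearly degenerate.

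We write $|\cdot|$ for the Euclidean (or Frobenius) norm, $|\cdot|_\infty$ for the maximum norm and $\rho(\cdot)$ for the spectral norm. For a random vector $Y$, let $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. The $r$-variation of a finite sequence $z=(z_k)$ in a normed space is

$$
V_r(z)=\sup_{k_0<k_1<\cdots}\Big(\sum_j\|z_{k_j}-z_{k_{j-1}}\|^r\Big)^{1/r}.
$$

Constants $C$ may change between occurrences. They never depend on the number of variables, on dimensions or on coefficients.

## 2. Main Result

Let $X=(X_1,\dots,X_n)$ consist of independent centered random vectors, each of any finite dimension, with $\|X_i\|_q<\infty$ for some $q>2$. Let $G=(G_1,\dots,G_n)$ consist of independent centered Gaussian vectors with $\operatorname{Cov}G_i=\operatorname{Cov}X_i$. A polynomial map $F(x_1,\dots,x_n)$ is called *multilinear* if it is affine in each block $x_i$. The contribution of the $i$-th block is

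$$
D_iF(x)=F(x)-F(x_1,\dots,x_{i-1},0,x_{i+1},\dots,x_n).
$$

**Theorem 2.1.** *Let $q>2$ and let $X,G$ be as above. Let $F$ be a multilinear map of degree at most $d$ with values in $\mathbb R^N$, and put $F_k(x)=F(x_1,\dots,x_k,0,\dots,0)$. There is a coupling of $X$ and $G$ such that*

$$
\mathbb E\max_{k\le n}|F_k(X)-F_k(G)|_\infty^q\le C_{d,q}\sum_{i=1}^n\mathbb E|D_iF(X)|^q,\tag{3}
$$

*where $C_{d,q}$ depends on $d$ and $q$ only.*

For $d=N=1$ this is (2), apart from the value of the constant, which we do not track. The coupling depends on $F$. The maximum norm on the left cannot be replaced by the Euclidean norm: for $F(x)=x$ and random signs, the left side would be of order $n^{q/2}$ and the right side of order $n$.

*Remark 1.* Consider the quadratic form in (1), and put $Q^*(x)=\max_k|\sum_{i,j\le k}a_{ij}x_ix_j|$. Here $D_iF(\varepsilon)=2\varepsilon_i\sum_ja_{ij}\varepsilon_j$, so the inequality of Rosenthal (1970) bounds the right side of (3) by $C_qL_q(A)$. Hence, for all $y,z>0$,

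$$
\mathbb P(Q^*(G)\ge y+z)-\frac{C_qL_q(A)}{z^q}\le \mathbb P(Q^*(\varepsilon)\ge y)\le \mathbb P(Q^*(G)\ge y-z)+\frac{C_qL_q(A)}{z^q},
$$

and

$$
\big|\,\|Q^*(\varepsilon)\|_q-\|Q^*(G)\|_q\big|\le C_qL_q(A)^{1/q}.
$$

The partial Gaussian forms are a martingale. Doob's inequality and the moment generating function of $G^\top AG$ therefore give, for every $y>0$,

$$
\mathbb P(Q^*(\varepsilon)\ge y)\le\frac{C_qL_q(A)}{y^q}+2\exp\Big(-c\min\Big\{\frac{y^2}{\mu_2^4|A|_F^2},\frac{y}{\mu_2^2\rho(A)}\Big\}\Big),
$$

with $c>0$ absolute. This is a maximal version of (1) with the Hanson-Wright exponent.

*Remark 2.* The bound (3) is sharp, up to its constant, for every real multilinear polynomial $F$ in scalar variables. Let $X_i=\pm M$ with probability $M^{-q}/2$ each. Otherwise let $X_i$ be centered Gaussian, scaled so that $\mathbb EX_i^2=1$. As $M\to\infty$, the norms $\|X_i\|_q$ stay bounded, so the right side of (3) is at most $C_{d,q}\sum_i\|\partial_iF(G)\|_2^q$.

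Put $\psi(x)=(|x|-\sqrt M)_+$. Fatou's lemma on the events where exactly one variable equals $\pm M$ gives

$$
\liminf_{M\to\infty}\mathbb E\psi(F(X))^q\ge\sum_i\mathbb E|\partial_iF(G)|^q,
$$

whereas $\mathbb E\psi(F(G))^q\to0$. Since $\psi$ is 1-Lipschitz, for large $M$ every coupling satisfies $\mathbb E|F(X)-F(G)|^q\ge\frac12\sum_i\|\partial_iF(G)\|_2^q$.

*Remark 3.* Vector inputs accommodate diagonal terms, such as those in sample autocovariances. If $\|\varepsilon_i\|_{2q}<\infty$, every quadratic form in $\varepsilon$ is multilinear in $X_i=(\varepsilon_i,\varepsilon_i^2-\mathbb E\varepsilon_i^2)$, and Theorem 2.1 replaces these pairs by Gaussian pairs. Weighted U-statistics with kernels of finite rank in $L_q$ are covered in the same way, with a constant independent of the rank.

Our second result allows any dependence on the time index.

**Theorem 2.2.** *Let $q>2$ and let $X,G$ be as above. Let $F_0=0,F_1,\dots,F_m$ be multilinear maps of degree at most $d$ with values in $\mathbb R^N$, and define*

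$$
s_i^2=\sup_{k_0<k_1<\cdots}\sum_j\|D_iF_{k_j}(X)-D_iF_{k_{j-1}}(X)\|_q^2 .
$$

*There is a coupling of $X$ and $G$ such that*

$$
\mathbb E\max_{k\le m}|F_k(X)-F_k(G)|_\infty^q\le C_{d,q}\sum_{i=1}^ns_i^q.\tag{4}
$$

*Remark 4.* Let $\varepsilon_i$, $i\in\mathbb Z$, be i.i.d. with mean zero, variance one and $\mu_q<\infty$. Consider the Volterra sums

$$
S_k(\varepsilon)=\sum_{t=1}^k\ \sum_{u_1,\dots,u_d\ge0}h(u_1,\dots,u_d)\,\varepsilon_{t-u_1}\cdots\varepsilon_{t-u_d},
$$

where $h$ is symmetric, square summable and zero on the diagonals. Theorem 2.2 applies to $S_1,\dots,S_n$ after discarding the remote past, at an arbitrarily small cost in $L_q$.

Define $\bar S_n$ with $|h|$ in place of $h$. Iterating Burkholder's inequality gives $\|P(\varepsilon)\|_q\le C_{d,q}\mu_q^d\|P(\varepsilon)\|_2$ for multilinear $P$ of degree at most $d$. Multilinear polynomials with nonnegative coefficients have nonnegative inner products, so $s_i\le C_{d,q}\mu_q^d\|D_i\bar S_n\|_2$. Write $e_n$ for the smallest value of $\|\max_{k\le n}|S_k(\varepsilon)-S_k(G)|\|_q$ over couplings.

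(i) Let $\theta_u^2=\sum_{u_2,\dots,u_d}h(u,u_2,\dots,u_d)^2$ for $u\ge0$, and $\theta_u=0$ for $u<0$. Then $\|D_i\bar S_n\|_2\le C_d\sum_{t=1}^n\theta_{t-i}$. Thus $\sum_u\theta_u<\infty$ implies $e_n=O(n^{1/q})$, with no rate of decay required.

(ii) Suppose $|h(u_1,\dots,u_d)|\le\prod_l(1+u_l)^{-\beta}$, where $H=1-d(\beta-\frac12)\in(\frac12,1)$. With $a_u=(1+u)^{-\beta}$ for $u\ge0$ and $a_u=0$ otherwise,

$$
\|D_i\bar S_n\|_2^2\le C_{d,\beta}\sum_{s,t=1}^n\frac{a_{s-i}\,a_{t-i}}{(1+|s-t|)^{(d-1)(2\beta-1)}}\le C_{d,\beta}\,n^{2H-1}(1+|i|/n)^{-2\beta}.
$$

Hence $e_n=O(n^{H-1/2+1/q})$. Relative to the long-memory scale $n^H$, this is the same error $n^{1/q-1/2}$ as for independent summands.

In both cases the approximating process is the same Volterra sum with Gaussian innovations.

## 3. Proof

We first treat variables with three values, and reduce the general case to them at the end. Let $o_1,o_2,o_3\in\mathbb R^2$ be the vertices of an equilateral triangle centered at the origin, with $|o_\alpha|^2=2$. A *triangular vector* is uniform on these points. It is centered and has identity covariance.

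The main step, Lemma 3.4, rewrites the higher-order terms of a Lindeberg expansion as a drift that is small in every coordinate. Bounding a transport cost by a drift along a Gaussian interpolation goes back to Otto and Villani (2000); see also Ledoux et al. (2015) and Bonis (2020). The integrations by parts are those of Malliavin calculus, and Lemma 3.3 takes the place of the usual nondegeneracy assumption. Controlling a polynomial together with all its derivatives is an idea also used by Kane (2017). The Neumann series in Lemma 3.3 parallels the decay estimates for inverses of band matrices in Demko et al. (1984). Smoothing followed by Strassen's theorem is the method of Yurinskii (1978).

We begin with four standard facts. All vectors take values in Euclidean spaces.

**Lemma 3.1.**

(a) *If $P$ is a polynomial of degree at most $K$ in independent triangular and standard Gaussian vectors, then $\|P\|_p\le C_{K,p}\|P\|_2$ for $p\ge2$.*

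(b) *If $2<r\le q$ and $(M_k)_{k\le n}$ is a martingale, then $\|V_r(M)\|_q\le C_{r,q}\|M_n\|_q$.*

(c) *If $\mathbb P(Y\in S)\le\mathbb P(\operatorname{dist}_\infty(Y',S)\le a)+b$ for all closed sets $S$, then some coupling satisfies $\mathbb P(|Y-Y'|_\infty>a)\le b$.*

(d) *If $P$ is multilinear of degree at most $d$, the $X^\alpha$ are independent copies of $X$, and $\sum_\alpha c_\alpha^2=1$, then $\|P(\sum_\alpha c_\alpha X^\alpha)\|_q\le C_{d,q}\|P(X)\|_q$.*

*Proof of Lemma 3.1.* Part (a) is hypercontractivity (O'Donnell, 2014, Theorem 10.21). Gaussian inputs follow by the central limit theorem, and vector values by Minkowski's inequality. Part (b) is due to Lépingle (1976) for real martingales. Apply it to $\langle g,M\rangle$, with $g$ an independent standard Gaussian vector, and use $V_r(M)^r\le C_r\mathbb E_gV_r(\langle g,M\rangle)^r$. Part (c) is Strassen's theorem (Dudley, 2002, Theorem 11.6.2).

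For (d), setting some blocks to zero is a conditional expectation. Keeping each block independently with probability $t$ and averaging gives $\|P(tX)\|_q\le\|P(X)\|_q$ for $0\le t\le1$. By polynomial interpolation in $t$, we may assume that $P$ is homogeneous. By two-sided decoupling (de la Peña and Giné, 1999, Theorem 3.1.1), we may replace $P$ by its symmetric multilinear form evaluated at independent copies. In each argument, conditionally on the others, apply the Marcinkiewicz-Zygmund bound $\|\sum c_\alpha\xi_\alpha\|_q\le C_q\|\xi_1\|_q$ for i.i.d. centered vectors. ∎

The next three lemmas concern functions of a standard Gaussian vector. Let $\delta_uf=x_uf-\partial_uf$ be the adjoint of $\partial_u$, and write $\delta w=\sum_u\delta_uw_u$ for a family $w=(w_u)$. Let $\Pi_K$ be the orthogonal projection onto polynomials of degree at most $K$. Recall that $\delta\nabla$ multiplies the $k$-th Wiener chaos by $k$, and that

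$$
\|\delta w\|_2^2\le\|w\|_2^2+\|\nabla w\|_2^2.\tag{5}
$$

Consider a collection of smooth functions $f$, each with an attached integer $n\ge2$, whose domains and ranges have dimension at most $n^C$. We call the collection *tame* if the following hold with constants uniform over it:

- (T1) for all $k\ge0$ and $p\ge2$, there is $C$ with $\|\nabla^kf\|_p\le n^C$;
- (T2) for every $B>0$, there are $K,C$ with $\|f-\Pi_Kf\|_2\le Cn^{-B}$.

When we call a function tame, we refer to the collection obtained from all permitted choices of the data. Polynomials of bounded degree with $\|f\|_2\le n^C$ are tame. So are integrals of uniformly tame functions against measures of mass at most $n^C$.

**Lemma 3.2.** *Tameness is preserved by sums, products, $\nabla$ and $\delta$. If $f$ is tame, then for all $p\ge2$ and $B>0$,*

$$
\|f\|_p+\|\nabla f\|_p+\|\delta f\|_p\le C(\|f\|_2+n^{-B}),\tag{6}
$$

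*where the last term on the left is included when $f$ is a family $(f_u)$.*

*Proof of Lemma 3.2.* Property (T1) is preserved by Leibniz's rule and Hölder's inequality. Put $f_K=f-\Pi_Kf$. By (T1) and Lemma 3.1(a), $\|f_K\|_{2p}\le C_{K,p}n^C$ with an exponent independent of $K$. Interpolation between $L_2$ and $L_{2p}$ shows that (T2) also holds in $L_p$. This gives closure under products and, with Lemma 3.1(a), the bound on $\|f\|_p$.

Next, $\|\nabla f_K\|_2^2\le\|f_K\|_2\|\delta\nabla f\|_2\le n^C\|f_K\|_2$, while $\|\nabla\Pi_Kf\|_2\le\sqrt K\|f\|_2$. Together with (5), this shows that $\nabla f$ and $\delta f$ are tame and satisfy (6) for $p=2$. Apply the first bound to them for general $p$. ∎

Call a polynomial $P:\mathbb R^{2n}\to\mathbb R^N$ *admissible* if its degree is at most $d$, $N\le n$ and $\|P-\mathbb EP\|_2\le n$. Let $P_j$ be its component in the $j$-th chaos. Fix $0<\gamma<1$, put $\Lambda=n^{\gamma/(2d)}$, and define

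$$
Z=\sqrt d\,\big(\Lambda^k\nabla^kP_j\big)_{0\le k<j\le d}.\tag{7}
$$

Let $J$ be the Jacobian matrix of $Z$.

**Lemma 3.3.** *For fixed $d$ and $\gamma$, the matrices $(\lambda I+J^\top J)^{-1}$ are tame, uniformly over admissible $P$ and $\lambda\ge1$.*

*Proof of Lemma 3.3.* The inverse has spectral norm at most one, so differentiating it gives (T1). We prove (T2).

Write $\mathrm{He}_\alpha$ for the Hermite polynomials. For $Q=\sum c_\alpha \mathrm{He}_\alpha$, let $Q^\natural$ be the differential operator $\sum c_\alpha\partial^\alpha$. In one variable, multiplication by $\mathrm{He}_s$ equals $\sum_l\binom sl\delta^l\partial^{s-l}$. Taking products over coordinates, we get for a matrix polynomial $Q$ and a vector polynomial $w$

$$
Qw=\sum_{l\ge0}\frac1{l!}\,\delta^l\big[(\nabla^lQ)^\natural w\big].
$$

The block $J_{j,k}=\sqrt d\,\Lambda^k\nabla^{k+1}P_j$ of $J$ has entries in the chaos of order $j-k-1$, and $\nabla^lJ_{j,k}=\Lambda^{-l}J_{j,k+l}$ for $l\le j-k-1$. Therefore

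$$
J_{j,k}w-J_{j,k}^\natural w=\sum_{l=1}^{j-k-1}\frac{\Lambda^{-l}}{l!}\,\delta^l\big[J^\natural_{j,k+l}w\big].
$$

If $w$ has degree at most $K$, then (5) yields

$$
\|Jw-J^\natural w\|_2\le C_{d,K}\Lambda^{-1}\|J^\natural w\|_2.\tag{8}
$$

Fix an integer $s\ge1$ and let $K=2ds$. On the space of $\mathbb R^{2n}$-valued polynomials of degree at most $K$, let $L$ and $L_0$ be the self-adjoint operators with quadratic forms

$$
\lambda\|w\|_2^2+\|Jw\|_2^2\qquad\text{and}\qquad\lambda\|w\|_2^2+\|J^\natural w\|_2^2 .
$$

Then $L=\Pi_K(\lambda I+J^\top J)$. Each $J_{j,k}^\natural$ lowers the chaos order by exactly $j-k-1$, so $L_0$ and $L_0^{-1}$ preserve every chaos. Thus $\Delta=L-L_0$ raises the degree by at most $2d$. By (8),

$$
\rho(L_0^{-1/2}\Delta L_0^{-1/2})\le C_{d,K}\Lambda^{-1}.
$$

Moreover, the spectrum of $L_0$ lies in $[\lambda,\lambda+C_{d,K}n^{C_d}]$, because $J$ has at most $n^{C_d}$ Hermite coefficients, each of size at most $n^{C_d}$.

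For a constant unit vector $e$, set $w=L_0^{-1}\sum_{i=0}^{s-1}(-\Delta L_0^{-1})^ie$. Its degree is at most $K-2d$, and hence

$$
(\lambda I+J^\top J)w=Lw=e-(-\Delta L_0^{-1})^se .
$$

It follows that

$$
\|w-(\lambda I+J^\top J)^{-1}e\|_2\le\|(\Delta L_0^{-1})^se\|_2\le C_{d,s}\,n^{C_d}\Lambda^{-s}.
$$

The exponent $C_d$ does not depend on $s$. Taking $s$ large proves (T2), column by column. ∎

Let $[\Psi]_k$ denote the supremum over $z$ of the norm of $\nabla^k\Psi(z)$ as a $k$-linear form.

**Lemma 3.4.** *Fix $d,K,B$ and $0<\gamma<1$. Let $g\in\mathbb R^{2n}$ and $\zeta\in\mathbb R^N$ be independent standard Gaussian vectors, and let $P=P(g)$ be admissible. Let $h_1,\dots,h_n\in\mathbb R^{2n}$ be mutually orthogonal, with $|h_i|\le\tau$ for some $\tau\ge1$ and $\|\partial_{h_i}P\|_2\le1$. Let $\phi_i$ be real polynomials in $(g,\zeta)$ of degree at most $K$ with $\|\phi_i\|_2\le1$. Then there is a random vector $v=v(g,\zeta)$ such that*

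$$
\max_{a\le N}\|v_a\|_p\le C\tau^2n^\gamma\quad\text{for every }p\ge2,\tag{9}
$$

*and, for every smooth $\Psi$ with bounded derivatives,*

$$
\Big|\sum_i\mathbb E\,\phi_i\nabla^3\Psi(P+\zeta)\big[(\partial_{h_i}P)^{\otimes3}\big]-\mathbb E\langle\nabla\Psi(P+\zeta),v\rangle\Big|\le Cn^{-B}([\Psi]_2+[\Psi]_3).\tag{10}
$$

*The constants depend only on $d,K,B,\gamma$ and, in (9), on $p$.*

*Proof of Lemma 3.4.* **Step 1: notation.** On the range space of (7), define $\pi z=d^{-1/2}\sum_jz_{j,0}$. Then $\pi\pi^\top=I$ and $\pi Z=P-\mathbb EP$. We may assume $\zeta=\pi\bar\zeta$, with $\bar\zeta$ standard Gaussian in that space and independent of $g$. Put $\bar Z=Z+\bar\zeta$ and $\bar\Psi(z)=\Psi(\mathbb EP+\pi z)$, so that $\bar\Psi(\bar Z)=\Psi(P+\zeta)$.

The operators $\partial_u$ and $\delta$ now refer to $(g,\bar\zeta)$. The Jacobian of $\bar Z$ is $\bar J=(J,I)$. Define

$$
\Gamma=\bar J\bar J^\top=I+JJ^\top,\qquad R_\lambda=\lambda(\lambda I+\Gamma)^{-1},\qquad R_\lambda'=\frac{dR_\lambda}{d\lambda}=\Gamma(\lambda I+\Gamma)^{-2}.
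$$

By Lemma 3.3 and the identity

$$
(\lambda I+\Gamma)^{-1}=(\lambda+1)^{-1}\big\{I-J((\lambda+1)I+J^\top J)^{-1}J^\top\big\},
$$

both $(\lambda I+\Gamma)^{-1}$ and $R_\lambda$ are tame, uniformly in $\lambda>0$.

Let $b_i=Jh_i$, so that $\pi b_i=\partial_{h_i}P$. Let

$$
w_i^\lambda=\bar J^\top(\lambda I+\Gamma)^{-1}R_\lambda b_i,\qquad\text{so that}\qquad \bar Jw_i^\lambda=\lambda R'_\lambda b_i.
$$

Write $\mathbf b$ and $\mathbf w_\lambda$ for the matrices with columns $b_i$ and $w_i^\lambda$. By orthogonality of the $h_i$, we have $\mathbf b=\bar J\mathbf h$ with $\rho(\mathbf h)\le\tau$. The singular value decomposition of $\bar J$ gives, for all $\lambda,\sigma>0$,

$$
\rho(R_\lambda)\le1,\quad\rho(\mathbf w_\lambda)\le\tau,\quad\rho(R_\sigma R_\lambda\mathbf b)\le\tau\sqrt\sigma,\quad\rho\big(\bar J^\top(\sigma I+\Gamma)^{-1}\big)\le\sigma^{-1/2}.\tag{11}
$$

Since $\partial_{h_i}P_j$ is a chaos component of $\partial_{h_i}P$, we have $\|b_i\|_2\le C\Lambda^d=Cn^{\gamma/2}$. Lemma 3.1(a), applied with a high moment, shows that

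$$
\beta:=\max_i|\phi_i|\cdot\max_i|b_i|\quad\text{satisfies}\quad\|\beta\|_4\le Cn^{3\gamma/4}.\tag{12}
$$

**Step 2: two integrations by parts.** All integrals below run over $[n^{-B_1},n^{B_1}]$, with $B_1$ to be chosen. Since $\rho(R_\lambda)\le\lambda$ and $\rho(I-R_\lambda)\le\rho(\Gamma)/\lambda$, the matrix $R_\lambda$ is within $n^{-B_1}\rho(\Gamma)$ of $0$ at the lower endpoint and of $I$ at the upper one.

Integrate the derivative in $\lambda$ of $\nabla^3\bar\Psi(\bar Z)[(R_\lambda b_i)^{\otimes3}]$. Up to an error $Cn^{C-B_1}[\Psi]_3$, the sum in (10) equals

$$
3\int\sum_i\mathbb E\,\phi_i\nabla^3\bar\Psi(\bar Z)\big[\bar Jw_i^\lambda,R_\lambda b_i,R_\lambda b_i\big]\frac{d\lambda}\lambda=\mathbb E\langle\nabla^2\bar\Psi(\bar Z),Q\rangle .
$$

Here we used the chain rule and Gaussian integration by parts, with

$$
S_u=3\int\sum_i\phi_i\,w^\lambda_{iu}\,(R_\lambda b_i)(R_\lambda b_i)^\top\frac{d\lambda}{\lambda},\qquad Q=\sum_u\delta_uS_u.
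$$

The integrand is uniformly tame and $\int d\lambda/\lambda=2B_1\log n$. So $S$ and $Q$ are tame, and $\|Q\|_2\le B_1n^C$ with $C$ independent of $B_1$.

The matrix $Q$ is symmetric. Integrating the derivative in $\sigma$ of $R_\sigma QR_\sigma$, we find that, up to an error $CB_1n^{C-B_1}[\Psi]_2$,

$$
\mathbb E\langle\nabla^2\bar\Psi(\bar Z),Q\rangle=\mathbb E\langle\nabla^2\bar\Psi(\bar Z),\bar J\Theta\rangle,\qquad\Theta=2\int\bar J^\top(\sigma I+\Gamma)^{-2}QR_\sigma\,d\sigma .
$$

A second integration by parts turns the right side into $\sum_{a\le N}\mathbb E\,\partial_a\Psi(P+\zeta)\,\delta(\Theta\pi^\top e_a)$, where $(e_a)$ is the standard basis. Thus (10) holds for large $B_1$ with

$$
v_a=\mathbb E\big[\delta(\Theta\pi^\top e_a)\mid g,\zeta\big].
$$

**Step 3: the size of $v$.** Fix a unit vector $\theta$ and $\sigma\in[n^{-B_1},n^{B_1}]$, and put $y=R_\sigma\theta$. Then $y$ is tame and $|y|\le1$, so (6) gives $\|\nabla y\|_4\le C$. By the product rule,

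$$
Qy=\delta(Sy)+\sum_uS_u\partial_uy,\qquad Sy=(S_uy)_u.\tag{13}
$$

At fixed $\lambda$, the integrand of $Sy$ is the matrix $\mathbf w_\lambda\operatorname{diag}(\phi_i\langle R_\lambda b_i,y\rangle)(R_\lambda\mathbf b)^\top$. By (11), its Frobenius norm is at most

$$
\tau\Big(\sum_i\phi_i^2\langle R_\lambda b_i,y\rangle^2|R_\lambda b_i|^2\Big)^{1/2}\le\tau\beta\,|\mathbf b^\top R_\lambda R_\sigma\theta|\le\tau^2\beta\sqrt\sigma .
$$

The integrand of $R_\sigma\sum_uS_u\partial_uy$ is $R_\sigma R_\lambda\mathbf b\,c$, where $c_i=\phi_i\langle R_\lambda b_i,(\nabla y)w_i^\lambda\rangle$. Since $|c|\le\beta|(\nabla y)\mathbf w_\lambda|\le\beta\tau|\nabla y|$, its norm is at most $\tau^2\beta\sqrt\sigma\,|\nabla y|$.

Apply (6) to $\delta(Sy)$, with additive error $n^{-B_1}\le\sqrt\sigma$. By (12) and (13),

$$
\|R_\sigma QR_\sigma\theta\|_2\le C\tau^2n^{3\gamma/4}(\log n)\sqrt\sigma .
$$

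The last bound in (11) now gives

$$
\|\Theta\theta\|_2\le2\int\|R_\sigma QR_\sigma\theta\|_2\,\sigma^{-3/2}d\sigma\le C\tau^2n^{3\gamma/4}(\log n)^2 .
$$

Since $\Theta\theta$ is tame and $\pi^\top e_a$ is a unit vector, (6) proves (9). ∎

From now on, $\omega=(\omega_1,\dots,\omega_n)$ consists of independent triangular vectors, and $g=(g_1,\dots,g_n)$ of independent standard Gaussian vectors in $\mathbb R^2$. If the blocks are independent and centered with identity covariance, the $L_2$ norm of a multilinear map is the Euclidean norm of its coefficients.

**Lemma 3.5.** *Let $P:(\mathbb R^2)^n\to\mathbb R^N$ be multilinear of degree at most $d$, with $\|D_iP(\omega)\|_2\le1$ for all $i$. For every $p\ge2$ and $\gamma>0$, some coupling satisfies*

$$
\big\||P(\omega)-P(g)|_\infty\big\|_p\le C_{d,p,\gamma}\,n^\gamma .
$$

*Proof of Lemma 3.5.* Assume $n\ge2$, $\gamma<1$ and $P(0)=0$. Then $\|P(\omega)\|_2^2\le n$. By Lemma 3.1(a), the coordinates with variance at most one satisfy $\sum_a\mathbb E|P_a(\omega)-P_a(g)|^s\le C_{d,s}n$ for every $s\ge2$, under any coupling. Taking $s$ large, we may discard them and assume $N\le n$.

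Replace $P$ by $n^{-\gamma}P$. It suffices to find, for every $B>1$, a coupling with

$$
\mathbb P\big(|P(\omega)-P(g)|_\infty>Cn^{3\gamma}\big)\le Cn^{1-B}.\tag{14}
$$

Indeed, $\|P(\omega)-P(g)\|_{2p}\le C\sqrt n$, so for large $B$ the Cauchy-Schwarz inequality then proves the lemma with $4\gamma$ in place of $\gamma$.

**Step 1: interpolation.** Let $t_0=n^{-B}\le t\le1$. Take $\omega$, a copy $\omega'$, the vector $g$, standard Gaussian vectors $\zeta,\zeta'\in\mathbb R^N$ and Bernoulli variables $\eta_i$ with $\mathbb P(\eta_i=0)=t$, all independent. Put $Y_i=\eta_i\omega_i$ and $U_t=Y+\sqrt t\,g$. The blocks of $U_t$ have identity covariance, and $U_1=g$. Comparing coefficients gives

$$
\|P(U_{t_0})-P(\omega)\|_2^2\le2dt_0n.\tag{15}
$$

Let $\Psi$ be smooth with $[\Psi]_k\le C_k$ for all $k$, and put $\Phi(x)=\mathbb E\Psi(P(x)+\zeta)$. Regard $Y_i$ and $\omega_i'$ as vectors of $\mathbb R^{2n}$ supported on block $i$. Then

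$$
\frac d{dt}\mathbb E\Phi(U_t)=\sum_i\mathbb E\Big[\Phi(U_t-Y_i)-\Phi(U_t-Y_i+\omega_i')+\tfrac12\partial^2_{\omega'_i}\Phi(U_t)\Big].\tag{16}
$$

For $h$ supported on one block, multilinearity gives $P(x+h)=P(x)+\partial_hP(x)$. Expand $\Psi$ around $P(U_t)+\zeta$. After averaging over $\omega_i'$, the terms of orders $0$, $1$ and $2$ in (16) cancel.

For either choice $h_i=-Y_i$ or $h_i=\omega_i'-Y_i$, we have $|h_i|\le3$. By Lemma 3.1(a), conditionally on $\eta$, the vector $\xi_i=\partial_{h_i}P(U_t)$ satisfies $\|\xi_i\|_s\le Cn^{-\gamma}$ for every $s$. Likewise $\|P(U_t)\|_s\le C\sqrt n$. Choose $K\ge4$ with $1-\gamma K\le-B$. Up to $O(n^{-B})$, (16) is a fixed linear combination, over $3\le k<K$ and the two choices of $h_i$, of the sums

$$
\sum_i\mathbb E\nabla^k\Psi(P(U_t)+\zeta)[\xi_i^{\otimes k}]=\sum_i\mathbb E\,\phi_i\nabla^3\Psi(P(U_t)+\zeta)[\xi_i^{\otimes3}].\tag{17}
$$

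The equality is integration by parts in $\zeta$, with $\phi_i=|\xi_i|^{k-3}\mathrm{He}_{k-3}(\langle\xi_i,\zeta\rangle/|\xi_i|)$, which is a polynomial in $(\xi_i,\zeta)$.

Condition on $(\eta,\omega,\omega')$. Outside an event of probability $O(n^{-s})$ for every $s$, the conditional $L_2$ norm of $P(U_t)$ is at most $n$ and those of all $\xi_i$ are at most one. The conditional norms of the $\phi_i$ are then bounded. There we apply Lemma 3.4 to $g\mapsto P(Y+\sqrt t\,g)$, with directions $h_i/\sqrt t$ and $\tau=3/\sqrt t$. The exceptional event contributes $O(n^{-B})$ to (17), and on it we take $v=0$. We obtain a random vector $v_t$, not depending on $\Psi$, such that

$$
\frac d{dt}\mathbb E\Psi(P(U_t)+\zeta)=\mathbb E\langle\nabla\Psi(P(U_t)+\zeta),v_t\rangle+O(n^{-B}).\tag{18}
$$

By (9) with a high moment, and since $N\le n$,

$$
\mathbb E\big(|v_t|_\infty-n^{2\gamma}/t\big)_+\le Cn^{-B}/t.\tag{19}
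$$

**Step 2: the coupling.** Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For a nonempty closed set $S$, let

$$
\Psi_a(z)=\mathbb E\chi\big(\operatorname{dist}_\infty(z+\zeta',S)-a\big).
$$

This is a Gaussian convolution of a function bounded by one, so $[\Psi_a]_k\le C_k$. Also $0\le\partial\Psi_a/\partial a\le C$ and $|\langle\nabla\Psi_a,v\rangle|\le|v|_\infty\,\partial\Psi_a/\partial a$. With $a(t)=n^{2\gamma}\log(t/t_0)$, (18) and (19) imply

$$
\frac d{dt}\mathbb E\Psi_{a(t)}(P(U_t)+\zeta)\ge-Cn^{-B}/t .
$$

Write $\Xi_t=P(U_t)+\zeta+\zeta'$. Integrating over $[t_0,1]$ gives

$$
\mathbb P(\Xi_{t_0}\in S)\le\mathbb P\big(\operatorname{dist}_\infty(\Xi_1,S)\le a(1)+1\big)+Cn^{1-B}.
$$

Couple $\Xi_{t_0}$ and $\Xi_1$ by Lemma 3.1(c), and attach to each its underlying variables using their conditional law. Then (14) follows from (15) and $\mathbb P(|\zeta+\zeta'|_\infty>n^\gamma)\le Cn^{-B}$. ∎

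To pass to paths we use a standard dyadic decomposition.

**Lemma 3.6.** *Let $z_0,\dots,z_m$ lie in a normed space, with $V_r(z)^r<M$. For each $\ell\ge1$ there is a set $\mathcal J_\ell$ of at most $2^{\ell-1}$ disjoint integer intervals $I=[a,b]$ whose increments $z_I=z_b-z_a$ satisfy $\|z_I\|\le(2^{1-\ell}M)^{1/r}$, and there are disjoint intervals $I^*$, $I\in\mathcal J_\ell$, such that*

$$
z_k-z_0=\sum_{\ell\ge1}\sum_{I\in\mathcal J_\ell}z_I\mathbf 1\{k\in I^*\}.\tag{20}
$$

*Proof of Lemma 3.6.* Let $\varphi(k)=V_r(z_0,\dots,z_k)^r$. Then $\|z_b-z_a\|^r\le\varphi(b)-\varphi(a)$ for $a<b$. Divide $[0,M)$ into $2^\ell$ equal half-open cells, and let $k_\ell$ be the least index whose $\varphi$-value lies in the same cell as $\varphi(k)$. Then $k_0=0$, and $z_{k_\ell}=z_k$ for large $\ell$.

If $k_\ell\ne k_{\ell-1}$, then $\varphi(k)$ lies in the right half of its cell at level $\ell-1$. So each such cell produces at most one nontrivial interval $I=[k_{\ell-1},k_\ell]$. Let $I^*$ be the set of indices that $\varphi$ maps into that right half. Summing the increments over $\ell$ gives (20). ∎

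For a sequence $F=(F_k)$ of multilinear maps, define

$$
W_F(X,X')=\inf\big\|\max_k|F_k(X)-F_k(X')|_\infty\big\|_q,
$$

where the infimum is over couplings. The cost is continuous and nonnegative. Hence the infimum is attained, $W_F$ is lower semicontinuous under weak convergence, and $W_F^q$ is convex under mixtures (Villani, 2009, Chapter 4). The last property allows us to couple conditionally. By gluing couplings, $W_F$ satisfies the triangle inequality.

For the rest of the paper, fix $r=\min\{q,\,2+1/q\}$.

**Lemma 3.7.** *Let $F_0=0,F_1,\dots,F_m$ be multilinear maps on $(\mathbb R^2)^n$ of degree at most $d$. Let $u_i$ be the $r$-variation of $k\mapsto D_iF_k(\omega)$ in the space $L_2$. Then $W_F(\omega,g)^q\le C_{d,q}\sum_iu_i^q$.*

*Proof of Lemma 3.7.* Let $S$ be a set of at most $\nu$ indices, where $\nu\ge2$, with $u_i\le1$ on $S$. Suppose each block outside $S$ is triangular or Gaussian. We claim that replacing the triangular blocks in $S$ by Gaussian ones, leaving the other blocks unchanged, costs at most $C\nu^{1/(2q)}$ in $W_F$.

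Only $z_k=F_k-F_k|_{x_S=0}$ changes. We have

$$
\|z_b-z_a\|_2^2\le\sum_{i\in S}\|D_i(F_b-F_a)\|_2^2,
$$

so Minkowski's inequality in $\ell_{r/2}$ bounds the $r$-variation of $(z_k)$ in $L_2$ by $\sqrt\nu$. Apply Lemma 3.6 with $M=2^L$, where $\nu^{r/2}<2^L\le2\nu^{r/2}$. Let $p>q$ be large. By Lemma 3.1(a), the levels $\ell>L$ of (20) contribute, under any coupling, at most

$$
C\sum_{\ell>L}2^{\ell/p}\,2^{(L-\ell)/r}\le C\nu^{r/(2p)}.\tag{21}
$$

Stack all $z_I$ from the levels $\ell\le L$ into one multilinear map $P$. The intervals at each level are disjoint, so Hölder's inequality gives, for $i\in S$,

$$
\|D_iP\|_2^2\le L\,2^{L(1-2/r)}\le CL\nu^{r/2-1}.
$$

Condition on the blocks outside $S$. By Lemma 3.1(a), the maximum over $i\in S$ of the conditional $L_2$ norms of $D_iP$ has $L_q$ norm at most $C\sqrt L\,\nu^{1/p+(r-2)/4}$. Apply Lemma 3.5 conditionally. For each $k$, at most one term per level appears in (20). Hence the levels $\ell\le L$ contribute at most

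$$
CL^{3/2}\nu^{\gamma+1/p+(r-2)/4}.\tag{22}
$$

Since $(r-2)/4\le1/(4q)$, the claim follows from (21) and (22) for small $\gamma$ and large $p$.

Now normalize so that $\sum_iu_i^q=1$. Blocks with $u_i=0$ do not occur in any $F_k$. For $j\ge1$, the set $S_j=\{i:2^{-j}<u_i\le2^{1-j}\}$ has at most $2^{jq}$ elements. Replacing these sets one after another, we get from the claim

$$
W_F(\omega,g)\le C\sum_{j\ge1}2^{1-j}2^{j/2}\le C.\qquad∎
$$

The last lemma removes the restriction on the distributions. For independent copies $X^1,X^2,X^3$ of $X$, let

$$
TX=\tfrac13(2X^1+2X^2-X^3).
$$

This operation on laws preserves means, covariances and the independence of the blocks. Let $X^{[j,i]}$ be the iterate $T^jX$ with its $i$-th block replaced by an independent copy of $X_i$.

**Lemma 3.8.** *Let $F_0=0,F_1,\dots,F_m$ be multilinear of degree at most $d$. Then*

$$
W_F(X,G)^q\le C_{d,q}\sup_{j\ge0}\sum_i\mathbb E\,V_r\big((D_iF_k(X^{[j,i]}))_k\big)^q,\tag{23}
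$$

*where the variation is taken pathwise in the Euclidean norm. Moreover, every multilinear $P$ of degree at most $d$ satisfies*

$$
\|P(X^{[j,i]})\|_q\le C_{d,q}\|P(X)\|_q.\tag{24}
$$

*Proof of Lemma 3.8.* Given $X^1,X^2,X^3$, let $A_i$ be the affine map on $\mathbb R^2$ with $A_i(o_\alpha)=X_i^\alpha$ for $\alpha=1,2,3$, and let $\mathcal A=(A_1,\dots,A_n)$. Then

$$
A_i(-o_\alpha)=2A_i(0)-A_i(o_\alpha)=\tfrac23(X_i^1+X_i^2+X_i^3)-X_i^\alpha .
$$

So, unconditionally, $\mathcal A(\omega)$ has the law of $X$ and $\mathcal A(-\omega)$ has the law of $TX$.

Conditionally on $\mathcal A$, apply Lemma 3.7 to $F_k(\mathcal A(x))$ and to $F_k(\mathcal A(-x))$. These two sequences have the same numbers $u_i$, and $g$ is symmetric. By the triangle inequality and convexity, $W_F(X,TX)^q\le C\sum_i\mathbb Eu_i^q$.

The variable $D_i(F_k\circ\mathcal A)(\omega)$ is obtained from $(D_iF_k)(\mathcal A(\omega))$ by subtracting its mean in $\omega_i$, and this operation contracts $L_2$. Since $2\le r\le q$, it follows that $u_i^q\le\mathbb E_\omega V_r(((D_iF_k)(\mathcal A(\omega)))_k)^q$. Thus

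$$
W_F(X,TX)^q\le C\sum_i\mathbb E\,V_r\big((D_iF_k(X))_k\big)^q.\tag{25}
$$

Now $T^jX$ has the law of $\sum_{\alpha\in\{1,2,3\}^j}c_\alpha X^\alpha$, where the $X^\alpha$ are independent copies of $X$ and

$$
\sum_\alpha c_\alpha^2=1,\qquad\sum_\alpha|c_\alpha|^q=\kappa^j,\qquad\kappa=\frac{1+2^{q+1}}{3^q}<1.
$$

The maps $F_k(\sum_\alpha c_\alpha x^\alpha)$ are multilinear of degree at most $d$ in the $3^jn$ blocks $x_i^\alpha$. The contribution of the block $(i,\alpha)$, as a process in $k$, has the law of $c_\alpha D_iF_k(X^{[j,i]})$. Applying (25) to these maps gives

$$
W_F(T^jX,T^{j+1}X)^q\le C\kappa^j\sum_i\mathbb E\,V_r\big((D_iF_k(X^{[j,i]}))_k\big)^q .
$$

By Lyapunov's central limit theorem, $T^jX$ converges in law to $G$. Summing the $q$-th roots over $j$ and using lower semicontinuity proves (23). Finally, (24) is Lemma 3.1(d), applied conditionally on the $i$-th block. ∎

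*Proof of Theorem 2.1.* Subtracting $F(0)$, we may assume $F_0=0$. The blocks of $X^{[j,i]}$ are independent and centered, so $k\mapsto D_iF_k(X^{[j,i]})$ is a martingale with terminal value $D_iF(X^{[j,i]})$. By Lemma 3.1(b) and (24), its $r$-variation has $L_q$ norm at most $C_{d,q}\|D_iF(X)\|_q$. Substituting this in (23) proves (3). ∎

*Proof of Theorem 2.2.* Fix $i,j$ and put $z_k=D_iF_k(X^{[j,i]})$. By (24), the $2$-variation of $(z_k)$ in the space $L_q$ is at most $Cs_i$. Apply Lemma 3.6 in that space with exponent $2$. It gives (20) almost surely, with $\|z_I\|_q\le C2^{-\ell/2}s_i$ for $I\in\mathcal J_\ell$.

The $\ell$-th level of (20) is a step sequence. In any partition, each of its nonzero steps enters at most two nonzero increments, so its pathwise $r$-variation is at most $2(\sum_{I\in\mathcal J_\ell}|z_I|^r)^{1/r}$. Since $2<r\le q$, Minkowski's inequality yields

$$
\|V_r(z)\|_q\le2\sum_{\ell\ge1}\Big(\sum_{I\in\mathcal J_\ell}\|z_I\|_q^r\Big)^{1/r}\le Cs_i\sum_{\ell\ge1}2^{\ell/r-\ell/2}\le C_{d,q}\,s_i .
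$$

Substituting this in (23) proves (4). ∎
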